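\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}[2]{\|#1\|_{(#2)}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{The optimal length of honest confidence intervals\\ for scalar FBSDEs with random terminal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}. We determine how short an honest confidence interval for $Z^2$ at a point can be in a scalar, uniformly elliptic FBSDE with random terminal time. The processes $X$ and $Y=u(X)$ are observed without noise at step $\Delta\to0$ over a fixed time span, along a path that visits the point. The drift and the generator have known integer smoothness $m\ge4$, the generator is $\kappa$-Lipschitz in $z$, and the volatility $\sigma$ is only known to have smoothness $s\in[1,m-1]$. At every smooth model with $Z\neq0$ at the point, and for every sufficiently large radius of the class, the optimal length is of order $\Delta^{r/(2r+1)}$. Here $r$ equals $m$, $m-1$, $\max(s,2)$ or $s$ according as $\sigma|u''|-\kappa|u'|$ is positive, has a simple zero, has a multiple zero, or is negative at the point. One interval attains all four rates. On models where this quantity is bounded below by a positive constant, the same interval adapts to every smoothness of $\sigma$ between $s$ and $m$, with no logarithmic loss.

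\section{Introduction}
The nonlinear BSDEs of Pardoux and Peng \cite{PP}, driven by a forward diffusion and run up to a random or infinite terminal time, represent the solutions of semilinear elliptic equations \cite{Pardoux,Peng}. In dimension one the system is
\begin{equation}\label{fbsde}
\left\{\begin{array}{l}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\\
dY_t=-f(X_t,Y_t,Z_t)\,dt+Z_t\,dW_t,\qquad t<\tau,
\end{array}\right.
\end{equation}
with $Y_\tau=g(X_\tau)$ when $\tau$ is finite. Its solution is $Y_t=u(X_t)$, $Z_t=\tilde Z(X_t)$, where $\tilde Z=\sigma u'$ and
\begin{equation}\label{pde}
\tfrac12\sigma^2u''+bu'+f(x,u,\sigma u')=0 .
\end{equation}

Statistical work on such systems includes Su and Lin \cite{SL} and Chen and Lin \cite{CL} for a fixed terminal time, and Ogihara and Stadje \cite{OS} for ergodic equations with a parametric generator. Ji, Yu and Zhu \cite{JYZ} treat \eqref{fbsde} nonparametrically. They estimate $\tilde Z^2$ and $\tilde f=-f(\cdot,u,\tilde Z)$ by kernel regression of the increments of $Y$, and they propose point-wise confidence intervals based on asymptotic normality and on empirical likelihood, as Xu \cite{Xu} did for diffusions. These intervals rely on undersmoothing. We ask how short an interval can be if it is \emph{honest}, that is, if it keeps its level uniformly over a smoothness class.

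For a diffusion observed over a fixed time span, kernel estimation of $\sigma^2$ goes back to Florens-Zmirou \cite{FZ}, and the minimax rate under smoothness $s$ is $\Delta^{s/(2s+1)}$; see Hoffmann \cite{Hoffmann} and Ella-Mintsa \cite{EM}. In the classical nonparametric models, Low \cite{Low} showed that an honest interval has the worst-case length of its class even when the true function is very smooth. The usual ways around this are shape constraints, as in Cai, Low and Xia \cite{CLX}, and self-similarity, as in Gin\'e and Nickl \cite{GN} and, for diffusions, S\"ohl and Trabs \cite{ST}. One would therefore expect the length $\Delta^{s/(2s+1)}$ at every model.

For \eqref{fbsde} this expectation is correct on one side of an explicit threshold and wrong on the other. Suppose that $b$ and $f$ have smoothness $m\geq4$, that $|f_z|\le\kappa$, and that $\sigma$ is bounded away from zero and has smoothness $s\in[1,m-1]$. Put
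\begin{equation}\label{exponent}
\Gamma=\sigma|u''|-\kappa|u'|,\qquad
r=\begin{cases}
m,&\Gamma(x_0)>0,\\
m-1,&\Gamma(x_0)=0,\ \Gamma'(x_0)\ne0,\\
\max(s,2),&\Gamma(x_0)=\Gamma'(x_0)=0,\\
s,&\Gamma(x_0)<0 .
\end{cases}
\end{equation}
Take any smooth model with $\tilde Z(x_0)\neq0$ and any sufficiently large radius of the class. We prove that no honest interval for $\tilde Z^2(x_0)$ has length of smaller order than $\Delta^{r/(2r+1)}$ at this model. We also construct one honest interval that has this length in all four cases, whenever the path visits $x_0$. When $\Gamma(x_0)$ is bounded below by a positive constant, this interval adapts to the unknown smoothness of $\sigma$ as well, without any shape or self-similarity condition. To our knowledge these are the first optimality results for nonparametric confidence intervals in FBSDEs.

The reason is that the data reveal $u''$ almost exactly, so \eqref{pde} can be read as an equation for $\sigma$. The idea of solving a pricing equation for the volatility is due to Dupire \cite{Dupire}; see Todorov \cite{Todorov} for volatility estimation from options. Here the equation itself is unknown. If $\Gamma>0$, every admissible equation can be solved for $\sigma$, and any roughness of $\sigma$ shows up in $u''$. If $\Gamma<0$, a generator that is locally quadratic in $z$ removes $\sigma$ from the equation. If $\Gamma=0$, the equation can become singular only where $f_z$ reaches its bound. This restricts the type of the singularity and produces the two intermediate rates.

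The results concern a fixed time span and noiseless observations. Our interval is defined by an optimization over functions, and we do not study its computation.

Section 2 describes the models. Section 3 states the lower bounds, and Section 4 constructs the interval that attains them. Section 5 contains the proofs and Section 6 two examples.

\section{Model setup and preliminaries}
For $\beta\geq1$ let $k$ be the largest integer strictly below $\beta$. We write $\hn{w}{\beta}$ for the sum of the supremum norms of the derivatives of $w$ of orders $0,\dots,k$ and the $(\beta-k)$-H\"older constants of those of order $k$. The following are fixed throughout: an integer $m\ge4$, a real $s\in[1,m-1]$, constants $\kappa,\mu>0$ with $\kappa^2<2\mu$, a time span $T>0$ and a level $\alpha\in(0,1/2)$.

\subsection{The two FBSDEs}
Let $\D$ be either $\R$ or a bounded open interval, and let $\tau$ be the exit time of $X$ from $\D$. The first choice gives the BSDE with infinite horizon and the second the BSDE with finite random terminal time. The starting point $X_0\in\D$ and the point of interest $x_0\in\D$ are fixed.

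A \emph{model} is a quadruple $\theta=(b,\sigma,f,u)$, with $b,\sigma$ defined on $\R$ and $f$ on $\R^3$, such that $u\in C^2(\bar\D)$ solves \eqref{pde} in $\D$ and
\begin{equation}\label{struct}
f_y\le-\mu,\qquad |f_z|\le\kappa .
\end{equation}
The terminal function is $g=u$ on $\partial\D$. We denote by $\Theta(L)$ the class of models that satisfy the next assumption.

\begin{assumption}\label{class}
$\sigma\ge1/L$, and each of $\hn{\sigma}{s}$, $\hn{b}{m}$, $\hn{(1+y^2+z^2)^{-1/2}f}{m}$ and $\hn{u}{1}$ is at most $L$.
\end{assumption}

For such a model, $(u(X),\tilde Z(X))$ is the unique solution of the BSDE that is square integrable with weight $e^{\lambda t}$, where $\kappa^2-2\mu<\lambda<0$; see \cite{Pardoux} and \cite[Section 2]{JYZ}. By \eqref{pde}, $\hn{u''}{1}$ is bounded on $\Theta(L)$. We call a model \emph{smooth} if $\inf\sigma>0$ and the four functions in Assumption \ref{class} are bounded together with all their derivatives. For $\beta\in[s,m]$ we put
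\[
\Theta^+_\beta(L)=\{\theta\in\Theta(L):\ \hn{\sigma}{\beta}\le L,\ \Gamma(x_0)\ge1/L\}.
\]

Equation \eqref{pde} can be written as $F_{b,f}(\xi_u(x),\sigma(x))=0$, where $\xi_u(x)=(x,u(x),u'(x),u''(x))$ and
\[
F_{b,f}(\xi,\varsigma)=\tfrac12\varsigma^2y_2+b(x)y_1+f(x,y_0,\varsigma y_1),\qquad \xi=(x,y_0,y_1,y_2).
\]
The function $\Gamma$ enters through the following consequence of \eqref{struct}:
\begin{equation}\label{dF}
|\partial_\varsigma F_{b,f}(\xi,\varsigma)|\ge\varsigma|y_2|-\kappa|y_1| .
\end{equation}

\subsection{Observations and honest intervals}
We observe $(X_{i\Delta\wedge\tau},Y_{i\Delta\wedge\tau})$ for $0\le i\le n$, where $\Delta=T/n$ and $n\to\infty$. Let $N$ be the largest $i\le n$ with $i\Delta<\tau$. For $\beta\geq 1$ write
\[
h_\beta=\Delta^{1/(2\beta+1)},\qquad \eps_\beta=h_\beta^\beta=\sqrt{\Delta/h_\beta}=\Delta^{\beta/(2\beta+1)} .
\]
A sequence of intervals $I_n$ computed from the observations is \emph{honest} over a class $\Theta'$ if
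\[
\liminf_{n\to\infty}\inf_{\theta\in\Theta'}P_\theta\big(\tilde Z_\theta^2(x_0)\in I_n\big)\ge1-\alpha .
\]
Let $\ell$ be the local time (occupation density) of $X$ at $x_0$ up to time $T\wedge\tau$. We say that $|I_n|=O_p(\eps_\beta)$ \emph{on} $\Theta'$ if for every $\eta>0$ there is $C$ such that
\begin{equation}\label{Op}
\limsup_{n\to\infty}\sup_{\theta\in\Theta'}P_\theta\big(\ell\ge\eta,\ |I_n|>C\eps_\beta\big)\le\eta .
\end{equation}
For a single model this is the usual $O_p$ on the event $\{\ell>0\}$ that the path visits $x_0$. If $X_0=x_0$, the restriction $\ell\ge\eta$ can be dropped, since then $\sup_{\Theta(L)}P_\theta(\ell<\eta)\to0$ as $\eta\to0$ by \eqref{girsanov} below.

\section{Lower bounds for the length}
As in \cite{CLX}, we bound the length at an individual model while requiring coverage over the whole class.

\begin{theorem}\label{lower}
Let $\theta$ be a smooth model with $u'(x_0)\ne0$, and let $r$ be given by \eqref{exponent}. There is $L_0=L_0(\theta,x_0)$ with the following property. For $L\ge L_0$ and $\eta>0$ there is $c>0$ such that every sequence $I_n$ that is honest over $\Theta(L)$ satisfies
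\[
\liminf_{n\to\infty}P_\theta\big(|I_n|\ge c\,\eps_r\big)\ge1-2\alpha-\eta .
\]
It is enough that $I_n$ be honest over the smooth models in $\Theta(L)$ that have the same $b$ and $u$ as $\theta$.
\end{theorem}

The next bound shows that a rough volatility remains costly when $\Gamma(x_0)>0$, so that there is something to adapt to.

\begin{theorem}\label{lowerbeta}
Let $\beta\in[s,m]$ and let $L$ be sufficiently large. For $\eta>0$ there is $c>0$ such that every sequence $I_n$ that is honest over $\Theta^+_\beta(L)$ satisfies
\[
\liminf_{n\to\infty}\sup_{\theta\in\Theta_\beta^+(L)}P_\theta\big(|I_n|\ge c\,\eps_\beta\big)\ge1-2\alpha-\eta .
\]
\end{theorem}

\begin{remark}
Suppose that only a diffusion $X$ is observed and the target is $\sigma^2(x_0)$. Lemma \ref{tv}, applied to a bump of height $a\eps_s$ and width $h_s$, then gives the lower bound $\eps_s$ at every smooth pair $(b,\sigma)$, for large $L$. This is Low's phenomenon. The faster rates below are due to the backward component.
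\end{remark}

\section{Adaptive point-wise confidence intervals}
\subsection{Confidence interval for $\tilde Z^2(x)$}
The estimating equations of \cite{JYZ} compare squared increments with a candidate number. We compare them with a candidate \emph{model}, which must also reproduce the observed values of $Y$. Confidence sets defined by local sums of residuals are familiar in regression; see Davies, Kovac and Meise \cite{DKM}.

Let $J=m^2$ and
\[
K_j(y)=\big(1-(4Jy-3j)^2\big)_+,\qquad j=\pm1,\dots,\pm J .
\]
The supports of these kernels lie in $[-1,1]\setminus\{0\}$ and are at least $1/(4J)$ apart. For a candidate $\bar\theta=(\bar b,\bar\sigma,\bar f,\bar u)\in\Theta(L)$ define
\[
S_j(\bar\theta,h)=\sum_{i=0}^{N-1}K_j\Big(\frac{X_{i\Delta}-x_0}{h}\Big)\Big(\frac{(X_{(i+1)\Delta}-X_{i\Delta})^2}{\Delta}-\bar\sigma^2(X_{i\Delta})\Big).
\]
Let $e(w,h)$ be the uniform distance on $[x_0-h,x_0+h]$ from a function $w$ to the polynomials of degree less than $m$. Each candidate has its own set of bandwidths,
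\[
\mathcal B(\bar\theta)=\{h_s,h_2,h_{m-1},h(\bar\theta)\},\qquad
h(\bar\theta)=\max\Big\{h\in\{2^{-k}h_m:k=0,1,\dots\}:\ e(\bar u'',h)\le\sqrt{\Delta/h}\Big\}.
\]
With $C_0$ from Lemma \ref{moment} and $q=8JC_0/\alpha$, we \emph{accept} $\bar\theta$ if
\begin{equation}\label{accept}
\bar u(X_{i\Delta})=Y_{i\Delta}\ \text{ for all } i\le N,\qquad
|S_j(\bar\theta,h)|\le q\sqrt{h/\Delta}\ \text{ for all $j$ and all }h\in\mathcal B(\bar\theta).
\end{equation}
Let $\hat I_n$ be the smallest closed interval, possibly empty, that contains $\tilde Z^2_{\bar\theta}(x_0)$ for every accepted $\bar\theta$. The class $\Theta(L)$ is compact for local uniform convergence and \eqref{accept} is a Borel condition, so the endpoints of $\hat I_n$ are universally measurable.

\begin{theorem}\label{upper}
(i) For all large $n$, $\inf_{\theta\in\Theta(L)}P_\theta(\tilde Z_\theta^2(x_0)\in\hat I_n)\ge1-\alpha$.

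(ii) $|\hat I_n|=O_p(\eps_s)$ on $\Theta(L)$, and $|\hat I_n|=O_p(\eps_\beta)$ on $\Theta^+_\beta(L)$ for every $\beta\in[s,m]$.

(iii) Let $\theta$ be a smooth model with $u'(x_0)\ne0$, and let $L$ be sufficiently large. Then $|\hat I_n|=O_p(\eps_r)$ at $\theta$, with $r$ given by \eqref{exponent}.
\end{theorem}

Part (iii) matches Theorem \ref{lower} whenever $P_\theta(\ell>0)>2\alpha$. For $X_0=x_0$ this always holds, and part (ii) then matches Theorem \ref{lowerbeta}. No logarithm is lost because each candidate faces at most $8J$ tests.

\begin{remark}\label{radius}
The dependence of $L_0$ on $(\theta,x_0)$ in Theorem \ref{lower} cannot be removed. Let $\theta\in\Theta(L)$ be smooth, and let $x_*$ be a simple zero of $\Gamma$ with $u'(x_*)\neq0$. For this fixed $L$, the proof of (iii) gives $|\hat I_n|=O_p(\eps_{m-1})$ at every $x_0$ close enough to $x_*$, on both sides of $x_*$.
\end{remark}

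\subsection{Confidence interval for $\tilde f(x)$}
The kernel estimator of $\tilde f$ is not consistent over a fixed time span \cite[Remark 3.7]{JYZ}. If the drift is known, however, the identity $\tilde f=\frac12\sigma^2u''+bu'$ transfers our results to the generator.

\begin{theorem}\label{gen}
Restrict all classes and all candidates to models with a given drift $b$, and replace $\tilde Z^2(x_0)$ by $\tilde f(x_0)$ in the definitions of honesty and of $\hat I_n$. Then Theorem \ref{upper} remains true. Theorem \ref{lower} remains true if in addition $u''(x_0)\ne0$.
\end{theorem}

\section{Proofs}
We take $x_0=0$ and $n$ large. The constants $c,C>0$ may change from line to line. They may depend on $L$, on the quantities fixed in Section 2 and, when a smooth model has been fixed, on that model. They never depend on $n$ or on a candidate.

We use two classical facts. First, by Aronson's estimate \cite{Aronson}, for $t\le T$ the unstopped variable $X_t$ has a density bounded by $Ct^{-1/2}$, uniformly on $\Theta(L)$. Second, Brownian local time is almost surely jointly H\"older continuous on $[0,T]\times\R$, of every order below $1/2$; see \cite[Chapter VI]{RY}.

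We also use the Lamperti transform $U=H(X)$, where $H(x)=\int_{X_0}^x dy/\sigma(y)$. The process $U$ is a Brownian motion with the bounded drift $(b/\sigma-\sigma'/2)(X)$. Let $\mathbb W$ be Wiener measure on $C[0,T]$. By Girsanov's theorem and the Cauchy--Schwarz inequality, for every Borel set $A$,
\begin{equation}\label{girsanov}
P_\theta(U\in A)\le C\,\mathbb W(A)^{1/2},\qquad\theta\in\Theta(L).
\end{equation}
Finally, $e(u'',h)\le Ch$ on $\Theta(L)$, so every bandwidth in $\mathcal B(\theta)$ lies in $[c\Delta^{1/3},h_m]$.

\begin{lemma}\label{moment}
There is $C_0$ such that $\E_\theta|S_j(\theta,h)|\le C_0\sqrt{h/\Delta}$ for all $\theta\in\Theta(L)$, all $j$ and all $h\in[\Delta,1]$.
\end{lemma}
\begin{proof}
For the unstopped diffusion put $\zeta_i=(X_{(i+1)\Delta}-X_{i\Delta})^2/\Delta-\sigma^2(X_{i\Delta})$. It\^o's formula and the Lipschitz continuity of $\sigma^2$ give $|\E[\zeta_i|\mathcal F_{i\Delta}]|\le C\sqrt\Delta$. Moreover $\E[\zeta_i^2|\mathcal F_{i\Delta}]\le C$. The density bound gives $\E\sum_{i<n}K_j(X_{i\Delta}/h)\le Ch/\Delta$. We split $\zeta_i$ into its conditional mean and a martingale difference, and apply Doob's inequality to the latter. This yields
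\[
\E\max_{k\le n}\Big|\sum_{i<k}K_j(X_{i\Delta}/h)\zeta_i\Big|\le Ch/\sqrt\Delta+C\sqrt{h/\Delta}\le C_0\sqrt{h/\Delta},
\]
and $S_j(\theta,h)$ is one of these partial sums.
\end{proof}

Put $\iota=1/(2m+1)$ and $\delta=\Delta^{1-\iota}=\eps_m^2$.

\begin{lemma}\label{path}
Let $\eta>0$. Outside an event whose probability tends to zero uniformly on $\Theta(L)$, the inequality $\ell\ge\eta$ implies the following.

(a) Every subinterval of $[-h_m,h_m]$ of length $\delta$ contains some $X_{i\Delta}$ with $i\le N$.

(b) $\sum_{i<N}K_j(X_{i\Delta}/h)\ge c\eta h/\Delta$ for all $j$ and all $h\in[\Delta^{2/5},h_m]$.
\end{lemma}
\begin{proof}
Let $\ell^U$ be the local time of $U$ and $k_n=\lceil\Delta^{-1/2+\iota/2}\rceil$. For a level $y$, let $T_1(y)$ be the first time at which $U$ hits $y$, and let $T_{k+1}(y)$ be the first such time from $T_k(y)+2\Delta$ on. Consider three properties of the path $U$ on $[0,T]$.
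\begin{enumerate}
\item It oscillates by at most $\Delta^{9/20}$ over every time interval of length $\Delta$.
\item $|\ell^U(t,y)-\ell^U(t',y')|\le\log(1/\Delta)\,(|t-t'|+|y-y'|)^{1/2-\iota/4}$ for all $t,t',y,y'$.
\item For every $y\in\Delta\mathbb Z$ with $|y|\le1/\Delta$ and $T_{k_n}(y)+2\Delta\le T$, there is a grid time $i\Delta<T_{k_n}(y)+2\Delta$ with $|U_{i\Delta}-y|\le\delta/(4L)$.
\end{enumerate}
The first two have Wiener probability tending to one. For the third, consider a Brownian motion at the grid time in $[T_k+\Delta,T_k+2\Delta)$. Given the past at $T_k$, it is within $\delta/(4L)$ of $y$ with probability at least $c\Delta^{1/2-\iota}$. So the third property fails with Wiener probability at most $C\Delta^{-2}\exp(-c\Delta^{-\iota/2})$. By \eqref{girsanov} we may assume all three.

Let $\ell\ge\eta$. Then $\ell^U(T\wedge\tau,H(0))=\sigma(0)\ell\ge\eta/L$, and property 2 gives
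\begin{equation}\label{lt}
\ell^U(T\wedge\tau,y)\ge\eta/(2L),\qquad y\in H([-h_m,h_m]).
\end{equation}
The local time at $y$ grows only on the intervals $[T_k,T_k+2\Delta]$. By property 2, the first $k_n$ of them contribute at most $C\Delta^{\iota/4}\log(1/\Delta)$ before time $T$. Hence $T_{k_n}(y)+2\Delta<T\wedge\tau$ for the levels in \eqref{lt}. The image under $H$ of an interval of length $\delta$ has length at least $\delta/L$, and $\Delta=o(\delta)$. So property 3 gives (a).

By \eqref{lt}, before $T\wedge\tau$ the process $X$ spends a time at least $c\eta h$ in the middle third of $h\supp K_j$. If it is there at some moment of $[i\Delta,(i+1)\Delta]$, then $K_j(X_{i\Delta}/h)\ge1/2$ by property 1. Since $T\wedge\tau-N\Delta\le\Delta=o(h)$, we obtain (b).
\end{proof}

A family of points $x_j\in h\supp K_j$, $j=\pm1,\dots,\pm J$, will be called an \emph{$h$-net}.

\begin{lemma}\label{reduce}
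For $\eta>0$ there is $M$ such that the following holds for large $n$ and every $\theta\in\Theta(L)$. On $\{\ell\ge\eta\}$, outside an event of $P_\theta$-probability at most $\eta$, every accepted $\bar\theta$ has these properties, where $v=\bar\sigma-\sigma$.

(a) $|\xi_{\bar u}-\xi_u|\le M\delta$ on $[-h_m,h_m]$.

(b) $h(\bar\theta)/h(\theta)\in\{1/2,1,2\}$.

(c) For every $h\in\mathcal B(\bar\theta)$ there is an $h$-net on which $|v|\le M\sqrt{\Delta/h}$.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma \ref{path}. By \eqref{accept}, every subinterval of $[-h_m,h_m]$ of length $5\delta$ contains three distinct zeros of $\bar u-u$. By Rolle's theorem it also contains zeros of $\bar u'-u'$ and of $\bar u''-u''$. All three functions are $C$-Lipschitz, which gives (a).

For $h=h(\theta)$ we have $\delta=o(\eps_m)$ and $\eps_m\le\sqrt{\Delta/h}$. Hence (a) gives
\[
e(\bar u'',h/2)\le e(u'',h)+C\delta\le\sqrt{2\Delta/h}.
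\]
Thus $h(\bar\theta)\ge h(\theta)/2$. Exchanging $\theta$ and $\bar\theta$ gives (b).

By (b), the bandwidths of all accepted candidates belong to a nonrandom set of at most six values. By Lemma \ref{moment} and Markov's inequality there is $M'$ such that, with probability at least $1-\eta/2$, $|S_j(\theta,h)|\le M'\sqrt{h/\Delta}$ for all these $h$ and all $j$. For $h\in\mathcal B(\bar\theta)$ it follows that
\[
\Big|\sum_{i<N}K_j(X_{i\Delta}/h)\,(\bar\sigma^2-\sigma^2)(X_{i\Delta})\Big|=|S_j(\theta,h)-S_j(\bar\theta,h)|\le(M'+q)\sqrt{h/\Delta}.
\]
We divide by the sum of the weights and use Lemma \ref{path}(b). A weighted mean of the continuous function $\bar\sigma^2-\sigma^2$ over the interval $h\supp K_j$ is one of its values there. Since $\bar\sigma+\sigma\ge2/L$, this proves (c).
\end{proof}

\begin{lemma}\label{interp}
Let $(x_j)$ be an $h$-net.

(a) If $w$ is within $\epsilon$ of a polynomial of degree less than $2J$ on $[-h,h]$, then $|w(0)|\le C(\max_j|w(x_j)|+\epsilon)$.

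(b) On $[-h,h]$ we have $|w|+h|w'|\le C(\max_j|w(x_j)|+\hn{w}{m}h^m)$.
\end{lemma}
\begin{proof}
The $2J$ points $x_j/h$ are $1/(4J)$-separated. For a polynomial $P$ of degree less than $2J$, Lagrange's formula therefore gives $|P|+h|P'|\le C\max_j|P(x_j)|$ on $[-h,h]$. Apply this to the given polynomial in (a), and to the Taylor polynomial of degree $m-1$ in (b).
\end{proof}

The next lemma is the source of the two intermediate rates. It bounds a Lipschitz approximate solution of an equation that may be singular.

\begin{lemma}\label{rigid}
Let $M\ge1$, and let $G(x,t)$ satisfy $\hn{G}{m}\le M$ on $[-1/M,1/M]^2$. Assume one of the following, with the derivatives taken at the origin:

(A) $r=m-1$ and $|G_t|+|G_{xt}|\ge1/M$;

(B) $r=2$, $|G_t|+|G_{tt}|\ge1/M$ and $G_{xt}^2\le M|G_t|$.

\noindent Put $\epsilon=h^r$. Let $v$ be $M$-Lipschitz on $[-h,h]$, with $|v|\le M\epsilon$ on an $h$-net and $|G(x,v(x))|\le M\epsilon^2$ on $[-h,h]$. Then $|v(0)|\le C\epsilon$ for $h\le c$, where $C$ and $c$ depend only on $M$ and $m$.
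\end{lemma}
\begin{proof}
Put
\[
A(x)=G(x,0),\qquad B(x)=G_t(x,0),\qquad \nu=|B'(0)|h+h^2,\qquad\Lambda=|B(0)|+\nu .
\]
On $[-h,h]$ we have $|B-B(0)|\le C\nu$. Also $\epsilon\le\nu\le\Lambda$. Moreover $h^m\le C\Lambda\epsilon$: under (A) because $\Lambda\ge h/M$, and under (B) because $m\ge4$. We evaluate
\begin{equation}\label{taylor}
G(x,t)=A(x)+B(x)t+O(t^2)
\end{equation}
at the points $(x_j,v(x_j))$ of the net and find $|A(x_j)|\le C\Lambda\epsilon$. Lemma \ref{interp}(b) then gives
\begin{equation}\label{Abound}
|A|+h|A'|\le C_1\Lambda\epsilon\quad\text{on }[-h,h].
\end{equation}

Suppose that $|v(0)|>2Q\epsilon$ for a constant $Q\ge M$, and let $t_*=Q\epsilon\sgn v(0)$. The net has points on both sides of $0$. So there are $x_-<0<x_+$ in $[-h,h]$ with $v(x_\pm)=t_*$. They satisfy
\begin{equation}\label{cross}
|G(x_\pm,t_*)|\le M\epsilon^2,\qquad x_+-x_->2Q\epsilon/M\ge2\epsilon .
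\end{equation}
In each of three cases we choose $Q$, depending only on $M$ and $m$, so that \eqref{cross} is impossible. We take $h$ so small that $|t_*|\le h$.

\emph{Case 1: $|B(0)|\ge Q_0\nu$, where $Q_0$ is chosen below.} If $Q_0$ is large, then $|B|\ge\Lambda/2$ on $[-h,h]$. Also $\epsilon\le\Lambda/Q_0$. By \eqref{taylor} and \eqref{Abound},
\[
|G(x_+,t_*)|\ge\Lambda\epsilon\,\big(Q/2-C_1-CQ^2/Q_0\big).
\]
Take $Q=2(C_1+M+2)$ and then $Q_0\ge CQ^2$. The right side exceeds $M\epsilon^2$, contrary to \eqref{cross}. The constant $Q_0$ is now fixed.

\emph{Case 2: $|B(0)|<Q_0\nu$ and (A) holds.} Then $\Lambda\le Ch$, so $|A'|\le C\epsilon$ by \eqref{Abound}. Since $|B(0)|\le Ch$, condition (A) gives $|G_{xt}|\ge1/(2M)$ on $[-h,h]^2$ for small $h$. For large $Q$ and all $|x|\le h$ we get
\[
|G_x(x,t_*)|=\Big|A'(x)+\int_0^{t_*}G_{xt}(x,t)\,dt\Big|\ge\Big(\frac{Q}{2M}-C\Big)\epsilon\ge M\epsilon .
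\]
Thus $|G(x_+,t_*)-G(x_-,t_*)|>2M\epsilon^2$, contrary to \eqref{cross}.

\emph{Case 3: $|B(0)|<Q_0\nu$ and (B) holds.} Then $|B(0)|\le Q_0(h\sqrt{M|B(0)|}+h^2)$. This gives $|B(0)|\le Ch^2$, hence $|B'(0)|\le Ch$ and $\Lambda\le C\epsilon$. So $|A|\le C\epsilon^2$ and $|B|\le C\epsilon$ on $[-h,h]$. By (B), $|G_{tt}|\ge1/(2M)$ on $[-h,h]^2$ for small $h$. Taylor's formula gives
\[
|G(x_+,t_*)|\ge\Big(\frac{Q^2}{4M}-CQ-C\Big)\epsilon^2,
\]
which contradicts \eqref{cross} for large $Q$.
\end{proof}

The last lemma compares two volatilities. It needs no bound on the second derivative of their difference, and it allows for stopping at $\tau$.

\begin{lemma}\label{tv}
Let $b,\sigma$ come from a smooth model, and let $\eta>0$. There is $a_0>0$ with the following property. Let $v_n$ be smooth functions supported in a fixed compact subset of $\D$, with $\|v_n\|_{L^2}^2\le a_0^2\Delta$ and $\|v_n'\|_{L^2}\to0$. Then for large $n$ the laws of $(X_{i\Delta\wedge\tau})_{i\le n}$ under $(b,\sigma)$ and under $(b,\sigma+v_n)$ are within $\eta$ in total variation.
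\end{lemma}
\begin{proof}
Note that $\|v_n\|_\infty\to0$. Let $X^n$ be the perturbed diffusion, $H_n$ its Lamperti map and $U^n=H_n(X^n)$. Write $H\circ H_n^{-1}(y)=y+g_n(y)$. Then $g_n(0)=0$ and $g_n'=(v_n/\sigma)\circ H_n^{-1}$. Hence
\[
\|g_n\|_\infty+\|g_n'\|_\infty\to0,\qquad\|g_n'\|^2_{L^2}\le Ca_0^2\Delta .
\]
For a path $w$ let $\mathcal O(w)$ be the grid values of $w$ stopped at its exit from $H(\D)$. We have to compare $\mathcal O(U)$ with $\mathcal O(U^n+g_n(U^n))$.

\emph{Step 1.} The drift functions of $U^n$ and $U$ differ by $-\frac12v_n'\circ H_n^{-1}$, which tends to zero in $L^2(\R)$, plus a term that tends to zero uniformly. By Girsanov's theorem and the density bound for $U_t$, the Kullback--Leibler divergence of the law of $U$ from that of $U^n$ on $C[0,T]$ tends to zero. So we may replace $U^n$ by $U$.

\emph{Step 2.} Let $\Pi_nw$ be $w$ plus the piecewise linear interpolation of the values $g_n(w_{i\Delta})$. The paths $\Pi_nU$ and $U+g_n(U)$ agree at grid times. If $\D$ is bounded, fix $\rho>0$ such that, for large $n$, $g_n'$ vanishes within $3\rho$ of $\partial H(\D)$ and $\|g_n\|_\infty<\rho$. With probability tending to one, $U$ oscillates by less than $\rho$ on every grid interval. On a grid interval where $U$ comes within $\rho$ of $\partial H(\D)$, the function $g_n(U)$ is then constant and the two paths coincide. On the other grid intervals neither path meets $\partial H(\D)$. For both choices of $\D$ we conclude that $\mathcal O(U+g_n(U))=\mathcal O(\Pi_nU)$ with probability tending to one.

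\emph{Step 3.} It remains to compare the laws of $\Pi_nU$ and $U$. Under $\mathbb W$ the grid values $w_i=w_{i\Delta}$ are independent of the bridges between them, and $\Pi_n$ leaves the bridges unchanged. Put $d_i=g_n(w_i)-g_n(w_{i-1})$. A change of variables gives
\[
\mathrm{KL}(\mathbb W\circ\Pi_n^{-1}\,|\,\mathbb W)=\sum_{i=1}^n\E_{\mathbb W}\Big[\frac{d_i^2}{2\Delta}+\frac{d_i(w_i-w_{i-1})}{\Delta}-\log\big(1+g_n'(w_i)\big)\Big].
\]
By Gaussian integration by parts the middle term has mean $\E g_n'(w_i)$. Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$, the last two terms contribute at most $\E g_n'(w_i)^2\le(i\Delta)^{-1/2}\|g_n'\|_{L^2}^2$. For $i\ge2$, the bound $\|g_n(\cdot+y)-g_n\|_{L^2}\le|y|\,\|g_n'\|_{L^2}$ gives $\E d_i^2\le((i-1)\Delta)^{-1/2}\Delta\|g_n'\|_{L^2}^2$. Also $d_1^2\le|w_1|\,\|g_n'\|_{L^2}^2$. So the divergence is at most $C\|g_n'\|_{L^2}^2/\Delta\le Ca_0^2$.

Choose a bounded Lipschitz function $\Xi$ on $C[0,T]$ that is within $\eta/8$, in $L^1(\mathbb W)$, of the density of the law of $U$. It depends only on $b$, $\sigma$ and $\eta$. By Pinsker's inequality, for every Borel set $A$,
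\begin{align*}
|P(\Pi_nU\in A)-P(U\in A)|&\le\eta/4+\|\Xi\circ\Pi_n-\Xi\|_\infty+\big|\E_{\mathbb W}[(\Xi1_A)\circ\Pi_n-\Xi1_A]\big|\\
&\le\eta/4+o(1)+C\|\Xi\|_\infty a_0 .
\end{align*}
It suffices to choose $a_0$ so that the last term is at most $\eta/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first change the generator without changing the law of the data. Take a small $\rho>0$ and a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\rho,\rho]$ and has support in $(-2\rho,2\rho)$. Let $p(x,z)$ be smooth on $[-2\rho,2\rho]\times\R$, with bounded derivatives and $|p|\le\kappa$. Define
\begin{equation}\label{fp}
f_p(x,y,z)=(1-\chi(x))f(x,y,z)+\chi(x)\Big[-\tilde f(x)-\mu(y-u(x))+\int_{\tilde Z(x)}^zp(x,z')\,dz'\Big].
\end{equation}
Then $f_p$ satisfies \eqref{struct} and agrees with $f$ along the curve $(x,u(x),\tilde Z(x))$. So $(b,\sigma,f_p,u)$ is a smooth model. For $|x|\le\rho$ put
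\[
R(x,t)=F_{b,f_p}(\xi_u(x),\sigma(x)+t)=u''\Big(\sigma t+\frac{t^2}2\Big)+\int_{\tilde Z}^{\tilde Z+tu'}p(x,z)\,dz .
\]
If $v$ is smooth, small and supported in $(-\rho,\rho)$, then
\[
\theta_v=\big(b,\ \sigma+v,\ f_p-R(x,v(x)),\ u\big)
\]
is again a smooth model, where $R(x,v(x))$ is extended by zero.

Let $h=h_r$ and $a\in(0,1]$. We shall choose $p$, with derivatives bounded uniformly in $n$, and $v$ such that
\begin{equation}\label{need}
\hn{v}{s}+\hn{R(\cdot,v(\cdot))}{m}\le C,\qquad\|v\|_{L^2}^2\le Ca^2\Delta,\qquad\|v'\|_{L^2}\to0,\qquad v(0)\ge ca\,\eps_r,
\end{equation}
with constants independent of $a$. This is enough. Indeed, $\theta$ and $\theta_v$ then lie in $\Theta(L_0)$ for large $n$, with $L_0$ independent of $a$. Their values of $\tilde Z^2(0)$ differ by at least $ca\eps_r$. They have the same $u$, so by Lemma \ref{tv} the laws of the full observations are within $\eta$ in total variation if $a$ is small. An honest interval therefore contains both values with $P_\theta$-probability at least $1-2\alpha-\eta-o(1)$. This last step is the two-point argument of \cite{Low}.

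Fix a smooth $\varphi:\R\to[0,1]$ with support in $(-1,1)$ and $\varphi(0)=1$. In the first three cases below we take $v=ah^r\varphi(x/h)$. Since $r\geq s$, only the bound on $R$ in \eqref{need} then needs proof. When $\Gamma(0)=0$ we have $u''(0)\ne0$, and we use the function
\begin{equation}\label{gamma}
\gamma=\Gamma/|u''|=\sigma-\kappa|u'/u''|,
\end{equation}
which is smooth near $0$.

\emph{Case $\Gamma(0)>0$.} Take $p=0$. Since $\hn{v}{m}\le C$, the bound on $R$ follows.

\emph{Case $\Gamma(0)<0$.} At $(0,\tilde Z(0))$ the function $-zu''(x)/u'(x)^2$ has modulus less than $\kappa$. Let $p$ be this function multiplied by a cutoff in $z$ that equals $1$ near $\tilde Z(0)$. If $\rho$ and the support of the cutoff are small, then $|p|\le\kappa$. Integration shows that $R(x,t)=0$ near the origin. Hence $R(x,v(x))\equiv0$ for large $n$.

\emph{Case $\Gamma(0)=0\ne\Gamma'(0)$.} Take $p=-\kappa\sgn(u'(0)u''(0))$. Then $R(x,t)=u''\,t\,(\gamma+t/2)$. The function $\gamma(x)/x$ is smooth. The functions
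\[
xv(x)=ah^m(x/h)\varphi(x/h),\qquad v^2(x)=a^2h^{2m-2}\varphi^2(x/h)
\]
are bounded in $\hn{\cdot}{m}$. Hence so is $R(\cdot,v(\cdot))$.

\emph{Case $\Gamma(0)=\Gamma'(0)=0$.} Choose $A_0\ge1$ with $|\gamma(x)|\le A_0x^2$ near $0$. Put $w(x)=x^2+h^2$ and
\[
p=(A_0w-\sigma)\,u''/u' .
\]
For small $\rho$ and $h$ we have $0\le\sigma-A_0w\le\sigma-\gamma=\kappa|u'/u''|$, so $|p|\le\kappa$. Now $R(x,t)=u''\,t\,(A_0w+t/2)$. Let $\omega(x)=ah^{r+2}\varphi(x/\rho)$, and let $v$ be the nonnegative root of $v(A_0w+v/2)=\omega$. Then $R(\cdot,v(\cdot))=u''\omega$ is bounded in $\hn{\cdot}{m}$. Explicitly,
\[
v=\frac{\omega}{w}\cdot\frac{2}{A_0+\sqrt{A_0^2+2\omega/w^2}} .
\]
Since $r\ge2$, we have $0\le\omega/w^2\le1$, and the $k$-th derivative of $\omega/w^2$ is $O(w^{-k/2})$. Therefore
\[
v(0)\ge cah^r,\qquad|v^{(k)}|\le Ca\,h^{r+2}w^{-1-k/2}\le Ch^{r-k},\qquad0\le k\le m .
\]
This gives $\hn{v}{s}\le C$, $\|v\|_{L^2}^2\le Ca^2h^{2r+1}=Ca^2\Delta$ and $\|v'\|_{L^2}^2\le Ch^{2r-1}$. So \eqref{need} holds.
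\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerbeta}]
Fix a smooth model with $u'(0)\ne0$ and $\Gamma(0)>0$. For instance, take $b=0$, $\sigma=1$, a smooth compactly supported $u$ with $|u''(0)|>\kappa|u'(0)|>0$, and $f=-u''(x)/2-\mu(y-u(x))$. Let $h=h_\beta$, $a\in(0,1]$ and
\[
u_n(x)=u(x)+\tfrac12ah^\beta x^2\varphi(x/h).
\]
Consider \eqref{fp} with the two constants $p=0$ and $p=\kappa$. By \eqref{dF} and the implicit function theorem, the equation $F_{b,f_p}(\xi,\varsigma)=0$ has a smooth solution $\varsigma=\Phi_p(\xi)$ near $\xi_u(0)$, with $\Phi_p(\xi_u)=\sigma$ near $0$. Put $v_p=\Phi_p(\xi_{u_n})-\Phi_p(\xi_u)$ on $[-h,h]$ and $v_p=0$ elsewhere. Then $v_p$ is smooth, and $\|v_p^{(k)}\|_\infty\le Cah^{\beta-k}$ for $k\le m$.

The two quadruples $(b,\sigma+v_p,f_p,u_n)$ are models. They lie in $\Theta_\beta^+(L)$ for large $n$, if $L$ exceeds a constant independent of $a$. They share the function $u_n$. Two applications of Lemma \ref{tv} thus show that the laws of their observations are within $\eta$ if $a$ is small. Since $\xi_{u_n}(0)-\xi_u(0)=(0,0,0,a\eps_\beta)$,
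\[
v_p(0)=-\frac{\sigma^2(0)}{2(\sigma(0)u''(0)+pu'(0))}\,a\eps_\beta\,(1+o(1)).
\]
The coefficient differs for the two values of $p$, because $u'(0)\neq0$. So the two values of $\tilde Z^2(0)$ are at least $ca\eps_\beta$ apart, and the two-point argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(i) The true model satisfies the first condition in \eqref{accept}. By Lemma \ref{moment} it fails each of its at most $8J$ tests with probability at most $C_0/q=\alpha/(8J)$.

(ii) Fix $\eta$ and work on the event of Lemma \ref{reduce}. Constants may now depend on $\eta$. Let $\bar\theta$ be accepted and $v=\bar\sigma-\sigma$. By Lemma \ref{reduce}(a),
\begin{equation}\label{target}
|\tilde Z^2_{\bar\theta}(0)-\tilde Z^2_\theta(0)|\le C(|v(0)|+\delta).
\end{equation}
So it suffices to bound $|v(0)|$. On $[-h_s,h_s]$ the function $v$ is within $C\eps_s$ of its Taylor polynomial. Lemmas \ref{reduce}(c) and \ref{interp}(a) give $|v(0)|\le C\eps_s$, which is the first claim.

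Now let $\theta\in\Theta_\beta^+(L)$. By \eqref{dF} there is a neighbourhood of $(\xi_u(0),\sigma(0))$, of fixed size, on which $|\partial_\varsigma F_{\bar b,\bar f}|\ge1/(2L)$ and $\hn{F_{\bar b,\bar f}}{m}\le C$. Moreover $|F_{\bar b,\bar f}(\xi_u(0),\sigma(0))|\le C(\delta+\eps_s)\to0$. Hence, for $\xi$ in a ball of fixed radius around $\xi_u(0)$, the function $F_{\bar b,\bar f}(\xi,\cdot)$ has exactly one zero $\bar\Phi(\xi)$ in a fixed interval around $\sigma(0)$. Implicit differentiation gives $\hn{\bar\Phi}{m}\le C$. The same argument for $F_{b,f}$ gives a function $\Phi$. On $[-h_m,h_m]$ we have $\bar\sigma=\bar\Phi(\xi_{\bar u})$ and $\sigma=\Phi(\xi_u)$, so
\[
v=(\bar\Phi-\Phi)(\xi_{\bar u})+O(\delta).
\]
Let $h=h(\bar\theta)$ and $\epsilon=\sqrt{\Delta/h}$. Then $h^m\le\epsilon$ and $\delta\le\epsilon$. The curve $\xi_{\bar u}$ is $C$-Lipschitz. So on $[-h,h]$ we may replace $\bar\Phi-\Phi$ by its Taylor polynomial of degree $m-1$ at $\xi_{\bar u}(0)$, with an error $O(h^m)$. By the definition of $h(\bar\theta)$ and two integrations, $\xi_{\bar u}$ is within $C\epsilon$ of a polynomial curve of degree at most $m+1$. Thus $v$ is within $C\epsilon$ of a polynomial of degree at most $m^2-1$. Lemmas \ref{reduce}(c) and \ref{interp}(a) give $|v(0)|\le C\epsilon$.

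It remains to bound $h$ from below. In the identity $u''=-2(bu'+f(x,u,\sigma u'))/\sigma^2$, a bound on $\hn{u''}{\beta'}$ with $\beta'\ge1$ yields a bound on $\hn{u''}{\min(\beta'+1,\beta)}$. Starting from $\beta'=1$ we obtain $\hn{u''}{\beta}\le C$. Hence $e(u'',h')\le C(h')^\beta$ for $h'\le h_m$, and $h(\theta)\ge ch_\beta$. Lemma \ref{reduce}(b) now gives $\epsilon\le C\eps_\beta$.

(iii) If $\Gamma(0)<0$, the first claim of (ii) applies. If $\Gamma(0)>0$, then $\theta\in\Theta_m^+(L)$ for large $L$, and the second claim applies. Let $\Gamma(0)=0$. For an accepted $\bar\theta$ define, on a fixed small square around the origin,
\[
G(x,t)=\frac{2}{u''(x)}\,F_{\bar b,\bar f}\big(\xi_u(x),\sigma(x)+t\big).
\]
Since $\theta$ is smooth, $\hn{G}{m}\le C$. Since $\bar\theta$ solves \eqref{pde}, Lemma \ref{reduce}(a) gives $|G(x,v(x))|\le C\delta=C\eps_m^2$ on $[-h_m,h_m]$. With $\gamma$ as in \eqref{gamma},
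\[
G_t(x,t)=2t+2\gamma(x)+V(x,t),\qquad V=2\kappa\Big|\frac{u'}{u''}\Big|+2\frac{u'}{u''}\,\bar f_z\big(x,u,(\sigma+t)u'\big).
\]
By \eqref{struct}, $V\ge0$. Also $\hn{V}{2}\le C$. Taylor's formula in the direction of $-\nabla V(0)$ gives $0\le V(0)-y|\nabla V(0)|+Cy^2$ for $0\le y\le c$. This implies $|\nabla V(0)|\le C\sqrt{V(0)}$, which is Glaeser's inequality \cite{Glaeser}. At the origin we therefore have
\begin{equation}\label{glaeser}
|G_{xt}-2\gamma'|+|G_{tt}-2|\le C\big(|G_t|+|\gamma|\big)^{1/2},
\end{equation}
where $C$ does not depend on $\eta$.

Here $\gamma(0)=0$. If $\Gamma'(0)\ne0$, then $\gamma'(0)\ne0$, and \eqref{glaeser} implies condition (A) of Lemma \ref{rigid}, with $M$ independent of $\bar\theta$. That lemma, applied with $h=h_{m-1}$ and the net of Lemma \ref{reduce}(c), gives $|v(0)|\le C\eps_{m-1}$. If $\Gamma'(0)=0$, then \eqref{glaeser} implies condition (B), and $h=h_2$ gives $|v(0)|\le C\eps_2$. We also have $|v(0)|\le C\eps_s$. In view of \eqref{target}, this proves (iii).

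Finally, let $x_*$ be as in Remark \ref{radius}. Then \eqref{glaeser} holds with one constant for all $x_0$ near $x_*$. It implies (A) as soon as $|\gamma(x_0)|$ is small enough, which proves the remark.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
The proof of coverage is unchanged. If $\bar b=b$, the identity $\tilde f=\frac12\sigma^2u''+bu'$ shows that \eqref{target} holds with $\tilde f$ in place of $\tilde Z^2$, and the upper bounds follow. The alternatives $\theta_v$ in the proof of Theorem \ref{lower} have the drift $b$. They change $\tilde f(0)$ by $\frac12u''(0)v(0)(2\sigma(0)+v(0))$, which has modulus at least $ca\eps_r$ when $u''(0)\ne0$.
\end{proof}

\section{Examples}
In both examples $m=4$, $s=1$, $\mu=1$ and $X_0=x_0$. The radius $L$ is large enough for the model and the point in question.

\begin{example}[Infinite horizon]
The first simulation model of \cite{JYZ} has
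\[
b=0,\qquad\sigma=\tfrac12,\qquad u=2\sin x,\qquad f=\tfrac94\sin x-\tfrac12\cos x-y+\tfrac12z .
\]
\end{example}
With $\kappa=1/2$ we get $\Gamma(x)=|\sin x|-|\cos x|$. The optimal length of an honest interval for $\tilde Z^2(x_0)=\cos^2x_0$ is of order $\Delta^{1/3}$ for $|x_0|<\pi/4$, of order $\Delta^{3/7}$ for $|x_0|=\pi/4$, and of order $\Delta^{4/9}$ for $\pi/4<|x_0|<\pi/2$. So three different rates occur in one model with constant volatility.

\begin{example}[Finite random terminal time]
Let $\D=(-1,1)$, $b=0$, $\sigma=1$ and $\kappa=1$. For $k>0$ let $u=e^{kx}$ and
\[
f=(1-k^2/2)e^{kx}\chi(x)-y,
\]
where $\chi$ is smooth, compactly supported and equal to $1$ on $\bar\D$.
\end{example}
Here $\Gamma(x)=k(k-1)e^{kx}$. At every $x_0\in\D$ the optimal length is of order $\Delta^{1/3}$ for $k<1$, of order $\Delta^{2/5}$ for $k=1$, and of order $\Delta^{4/9}$ for $k>1$. If the drift is known to vanish, the same orders are optimal for $\tilde f(x_0)$.

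\end{document}
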